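\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathcal E}
\newcommand{\Ca}{\mathcal C}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title[A characterization of global universality]{A characterization of global universality for two-layer neural networks with arbitrary activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all activation functions, with no restriction on their growth, for which two-layer neural networks are universal in weighted spaces on $\R^d$. On compact sets the only exceptions are the polynomials. Globally, the exceptions are exactly the entire functions of exponential type zero whose monotone majorant has a finite logarithmic integral. We also characterize the radial monotone weights for which, at critical growth, the distance from a function to the networks depends only on its behaviour at infinity. Finally, we answer in the negative a question of Hornik on discontinuous activations.
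\end{abstract}
\maketitle

\section{Introduction}

A two-layer neural network on $\R^d$ is a finite linear combination of neurons $\sigma(a\cdot x+b)$. The function $\sigma:\R\to\R$ is called the activation. In this paper an \emph{activation} is any locally bounded Borel function; if it agrees almost everywhere with a continuous function, we require it to be that function. For $0<A\le\infty$ we put
\[
\X_\sigma^A:={\rm Span}\{x\mapsto\sigma(a\cdot x+b):a\in\R^d,\ |a|<A,\ b\in\R\},
\qquad \X_\sigma:=\X_\sigma^\infty .
\]

On compact sets, the density of $\X_\sigma$ is well understood. Following \cite{Cy,Fu,HSW}, Leshno, Lin, Pinkus and Schocken \cite{LLPS} proved that a continuous activation is universal if and only if it is not a polynomial. Hatano, Ikeda, Ishikawa and Sawano \cite{HIIS} asked for approximation on the whole space in a single norm. They obtained it for ${\rm ReLU}(t)=\max(t,0)$, for $d=1$ and for the norm $\sup|f(x)|/(1+|x|)$. Our purpose is to find the global counterpart of the theorem of \cite{LLPS}.

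By a \emph{weighted space} $\Y$ we mean a real Banach space of one of the following two kinds:
\begin{itemize}
\item $L^p(\mu)$, where $1\le p<\infty$ and $\mu$ is any finite Borel measure on $\R^d$;
\item $C_W:=\{f\in C(\R^d):f/W\to0\text{ at infinity}\}$ with the norm $\sup|f|/W$, where $W\ge1$ is continuous and tends to $\infty$ at infinity.
\end{itemize}
We say that $\sigma$ is \emph{$A$-admissible} for $\Y$ if the neurons with $|a|<A$ belong to $\Y$ and their norms are locally bounded in $(a,b)$. When $A=\infty$ we say \emph{admissible}.

The answer depends on one number attached to $\sigma$. Write
\[
\sigma^*(t):=\sup_{-t\le s\le t}|\sigma(s)|\qquad(t\ge0).
\]
Let $\E$ be the class of activations that extend to entire functions of finite exponential type and satisfy
\begin{equation}\label{eq:log}
\int_0^\infty\frac{\log^+\sigma^*(t)}{1+t^2}\,dt<\infty .
\end{equation}
We define
\[
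\tau(\sigma):=\limsup_{z\in\mathbb C,\ |z|\to\infty}\frac{\log^+|\sigma(z)|}{|z|}\quad(\sigma\in\E),
\qquad \tau(\sigma):=\infty\quad(\sigma\notin\E).
\]
Thus $\tau=\infty$ for every activation that is not entire, and also for $e^t$ and $e^{\pm t^2}$. We have $\tau(\cos)=1$, while $\tau=0$ for polynomials and for $\cosh\sqrt t=\sum t^n/(2n)!$. We use the convention $0\cdot\infty=0$. The main theorem is the following.

\begin{theorem}\label{thm:main}
Let $\sigma$ be an activation, $d\ge1$ and $0<A\le\infty$.
\begin{enumerate}
\item If $\tau(\sigma)>0$, then in every weighted space $\Y$ for which $\sigma$ is $A$-admissible,
\[
\overline{\X_\sigma^A}=\overline{{\rm Span}}\,\{\cos(\xi\cdot x+b):|\xi|<\tau(\sigma)A,\ b\in\R\}.
\]
If $\tau(\sigma)A=\infty$, this closure is all of $\Y$.
\item If $\tau(\sigma)A<\infty$, then for each $1\le p<\infty$ there is a probability measure $\mu$ with an almost everywhere positive density such that $\sigma$ is admissible for $L^p(\mu)$ and $\X_\sigma^A$ is not dense in $L^p(\mu)$. The same holds for some space $C_W$.
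\end{enumerate}
In particular, $\X_\sigma$ is dense in every weighted space for which $\sigma$ is admissible if and only if $\sigma$ is not an entire function of exponential type zero satisfying \eqref{eq:log}.
\end{theorem}

So being non-polynomial does not suffice for global universality; Remark \ref{rem:example} gives an explicit example. For a fixed space containing the polynomials, the validity of the classical criterion turns out to be equivalent to Bernstein's problem of weighted polynomial approximation.

\begin{theorem}\label{thm:space}
Let $\Y$ be a weighted space containing all polynomials. Then $\X_\sigma$ is dense in $\Y$ for every admissible non-polynomial activation $\sigma$ if and only if the polynomials are dense in $\Y$.
\end{theorem}

For instance, the criterion of \cite{LLPS} is valid for Gaussian inputs and false for log-normal inputs.

The norm of \cite{HIIS} is critical for ReLU, in the sense that the neurons grow as fast as the weight. To treat this situation in general, let $w:[0,\infty)\to[1,\infty)$ be continuous and non-decreasing, and set
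\[
\|f\|_w:=\sup_{x\in\R^d}\frac{|f(x)|}{w(|x|)},\qquad
[f]_w:=\limsup_{|x|\to\infty}\frac{|f(x)|}{w(|x|)} .
\]
Let $\Y_w$ be the space of continuous functions with $\|f\|_w<\infty$. Here the behaviour of $f$ at infinity can prevent approximation. The next theorem says when there is no other obstruction.

\begin{theorem}\label{thm:critical}
Consider the condition
\begin{equation}\label{eq:PI}
\liminf_{t\to\infty}\frac{w(\lambda t)}{w(t)}>1\quad\text{for some }\lambda>1 .
\end{equation}
\begin{enumerate}
\item If \eqref{eq:PI} holds, then every continuous $\sigma$ with $\X_\sigma\subset\Y_w$ and $\tau(\sigma)>0$ satisfies
\begin{equation}\label{eq:dist}
\inf_{g\in\X_\sigma}\|f-g\|_w=\inf_{g\in\X_\sigma}[f-g]_w\qquad(f\in\Y_w).
\end{equation}
\item If \eqref{eq:PI} fails, then there are a continuous $\sigma$ with $\X_\sigma\subset\Y_w$ and $\tau(\sigma)>0$, and a function $f\in C_{\rm c}(\R^d)$ outside the closure of $\X_\sigma$.
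\end{enumerate}
\end{theorem}

For $w(t)=(1+t)^\alpha$ with $\alpha>0$, formula \eqref{eq:dist} therefore holds for every continuous non-polynomial $\sigma(t)=O(|t|^\alpha)$, in every dimension. The theorem of \cite{HIIS} is a special case; see Remark \ref{rem:relu}.

Hornik \cite{Ho} proved that bounded non-constant continuous activations are universal in the uniform norm on compact sets. He asked whether continuity can be dropped entirely; see also \cite[Section 7.2.2]{Pe}. The construction behind Theorem \ref{thm:critical}(2) shows that it cannot, even if null sets are ignored.

\begin{theorem}\label{thm:hornik}
There is a Borel function $\sigma:\R\to\{-1,1\}$, not almost everywhere constant, such that for $d=1$
\[
\inf_{g\in\X_\sigma}\|f-g\|_{L^\infty(0,1)}=\min_{c\in\R}\|f-c\|_{L^\infty(0,1)}
\qquad(f\in C[0,1]).
\]
\end{theorem}

We close the introduction with the work nearest to ours. Density in $L^p(\mu)$ for bounded activations is due to Hornik \cite{Ho}. Cuchiero, Schmocker and Teichmann \cite{CST} developed universality in weighted uniform spaces. Neufeld and Schmocker \cite{NS} proved density for all continuous non-polynomial activations with $\sigma(t)=o(|t|^\alpha)$, in spaces controlled by the weight $(1+|x|)^\alpha$, and they also treated derivatives. Their proof follows Korevaar's form of Wiener's Tauberian theorem \cite{Kor} and needs $\sigma$ to be a tempered distribution. Van Nuland \cite{vN} proved uniform approximation of $C_0(\R^d)$ for continuous non-polynomial activations that are asymptotically polynomial. To our knowledge, no characterization was known beyond polynomial growth.

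We use Cybenko's duality argument, but we never take the Fourier transform of $\sigma$. Instead, a measure that annihilates the neurons yields a solution of the Cauchy--Riemann equation in the parameter plane, and this solution extends $\sigma$. Cauchy transforms of annihilating measures are classical in Bernstein's problem \cite[Chapter VI]{Koo}, and transport equations with a complex direction are used in tomography \cite{No}. Section \ref{sec:critical} borrows the idea of pseudoanalytic extension \cite{Dy}. For $d=1$ and $0<\tau(\sigma)A<\infty$, Theorem \ref{thm:main} reduces universality to the classical type problem, for which we refer to \cite{BS,Po}.

\section{Proof of the main theorem}

All signed measures are real and finite, and $\widehat\nu(\xi):=\int e^{-i\xi\cdot x}\,d\nu(x)$.

A holomorphic function on the upper half-plane is \emph{of bounded type} if it is a quotient of two bounded holomorphic functions. If such a function $f$ is not identically zero, its \emph{mean type} is $h(f):=\limsup_{y\to\infty}y^{-1}\log|f(iy)|$. Besides the Paley--Wiener theorems, we use three classical facts. For the first two see \cite[Chapter 1]{dB} or \cite[Chapters 5 and 6]{RR}; the third follows from the Phragm\'en--Lindel\"of principle.
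\begin{itemize}
\item[(F1)] The mean type is finite and $h(fg)=h(f)+h(g)$. If $f$ belongs to the Hardy space $H^2$, then so does $e^{ih(f)z}f(z)$.
\item[(F2)] (Krein) A non-zero entire function $f$ that is real on $\R$ and of bounded type in the upper half-plane has exponential type $h(f)$.
\item[(F3)] An entire function of exponential type zero with at most polynomial growth on some line is a polynomial.
\end{itemize}

\begin{definition}\label{def:FG}
Let $\eta\ne0$ be a signed measure on $\R$ such that
\begin{equation}\label{eq:Phi}
\Phi(a,b):=\int|\sigma(ax+b)|\,d|\eta|(x)\quad\text{is locally bounded on }(-A,A)\times\R .
\end{equation}
For $|a|<A$, $b\in\R$ and $z\in\mathbb C\setminus\R$ we define
\[
G(a,b):=\int\sigma(ax+b)\,d\eta(x),\quad
F_z(a,b):=\int\frac{\sigma(ax+b)}{x-z}\,d\eta(x),\quad
\Ca(z):=\int\frac{d\eta(x)}{x-z}.
\]
We denote by $\gamma(\eta)$ the largest $r\ge0$ such that $\widehat\eta=0$ on $(-r,r)$. It is finite because $\eta\neq0$.
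\end{definition}

\begin{lemma}\label{lem:CR}
In the sense of distributions on $(-A,A)\times\R$,
\[
(\partial_a-z\partial_b)F_z=\partial_bG .
\]
In the complex coordinate $\zeta=az+b$ we have $\partial_a-z\partial_b=(\bar z-z)\,\partial/\partial\bar\zeta$.
\end{lemma}

\begin{proof}
For fixed $x$, the locally bounded function $(a,b)\mapsto\sigma(ax+b)$ is annihilated by $\partial_a-x\partial_b$. Hence
\[
(\partial_a-z\partial_b)\frac{\sigma(ax+b)}{x-z}=\partial_b\,\sigma(ax+b).
\]
Apply this to a test function and integrate against $\eta$. Fubini's theorem applies by \eqref{eq:Phi} and $|x-z|\ge|\im z|$. The last assertion is the chain rule.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:Phi}, and assume that $G(a,b)$ does not depend on $b$. Then $\sigma\in\E$ and $\tau(\sigma)A\le\gamma(\eta)$. Moreover, for each $0<r<A$ there is a constant $K_r$ with
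\begin{equation}\label{eq:bound}
|\Ca(z)\,\sigma(az)|\le\frac{K_r}{|\im z|}\qquad(-r\le a\le r,\ z\notin\R).
\end{equation}
\end{lemma}

\begin{proof}
We begin with two properties of $\Ca$. For $\im z>0$,
\begin{equation}\label{eq:laplace}
\Ca(z)=i\int_0^\infty e^{i\xi z}\,\widehat\eta(\xi)\,d\xi .
\end{equation}
Since $\eta$ is real and non-zero, $\Ca$ does not vanish identically in either half-plane. Next, write $\Ca=\Ca_1-\Ca_2$ according to the Jordan decomposition of $\eta$. In the upper half-plane $\im\Ca_j\ge0$, so $1/(\Ca_j+i)$ takes values in the disc $|\zeta+i/2|\le1/2$. Thus
\begin{equation}\label{eq:PQ}
\Ca=\frac PQ,\qquad P:=\frac1{\Ca_2+i}-\frac1{\Ca_1+i},\qquad Q:=\frac1{(\Ca_1+i)(\Ca_2+i)},
\end{equation}
with $|P|,|Q|\le1$. The same argument shows that the Cauchy transform of any non-zero signed measure is of bounded type. Its mean type is at most $0$, since it is $O(1/y)$ at $iy$.

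\emph{Step 1: $\sigma$ is entire.}
Fix $z\notin\R$ with $\Ca(z)\ne0$. By Lemma \ref{lem:CR} and Weyl's lemma, there is a holomorphic function $s_z$ on the strip $|\im\zeta|<A|\im z|$ such that
\begin{equation}\label{eq:rep}
F_z(a,b)=\Ca(z)\,s_z(az+b)\quad\text{for almost every }(a,b).
\end{equation}
Let $\rho\in C_{\rm c}(\R)$. We claim that $a\mapsto\int F_z(a,b)\rho(b)\,db$ is continuous. The contribution of $|x|\le R$ is continuous, because $t\mapsto\int\sigma(t+b)\rho(b)\,db$ is continuous. By \eqref{eq:Phi}, the contribution of $|x|>R$ is $O(1/R)$ as $R\to\infty$, locally uniformly in $a$. This proves the claim.

We may therefore integrate \eqref{eq:rep} against $\rho(b)\,db$ and put $a=0$. Since $F_z(0,b)=\Ca(z)\sigma(b)$, we get $\sigma=s_z$ almost everywhere on $\R$, and hence everywhere by our convention on activations. As $|\im z|$ can be arbitrarily large, $\sigma$ extends to an entire function, and every $s_z$ is a restriction of it.

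Put $K_r:=\sup\{\Phi(a,b):|a|\le r,\ |b|\le1\}$. By \eqref{eq:rep}, we have $|\Ca(z)\sigma(az+b)|\le K_r/|\im z|$ almost everywhere on this rectangle, and by continuity everywhere on it. This gives \eqref{eq:bound}, which is trivial at the zeros of $\Ca$.

\emph{Step 2: the logarithmic integral.}
Fix $0<r<A$. The function
\[
u(z):=\max_{-r\le a\le r}\log^+|\sigma(az)|
\]
is continuous and subharmonic on $\mathbb C$. It satisfies $u(\bar z)=u(z)$, and $u(t)=\log^+\sigma^*(r|t|)$ for real $t$. By \eqref{eq:bound} and \eqref{eq:PQ},
\[
u(x+iy)\le\log^+K_r+\log\frac1y+\log\frac1{|P(x+iy)|}\qquad(0<y<1).
\]
Choose $y_0>2$ with $P(iy_0)\ne0$. The Poisson inequality for the bounded holomorphic function $P(\cdot+iy)$ gives
\[
\frac1\pi\int_\R\frac{y_0-y}{x^2+(y_0-y)^2}\log\frac1{|P(x+iy)|}\,dx\le\log\frac1{|P(iy_0)|}\qquad(0<y<1).
\]
Hence $u(x+iy)/(1+x^2)$ is integrable over the strip $|y|<1$. Now $u(t)$ is at most the mean of $u$ over the disc $|z-t|<1$. Integrating this inequality, we obtain $\int_\R u(t)(1+t^2)^{-1}dt<\infty$, which is \eqref{eq:log}.

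\emph{Step 3: the exponential type.}
We may assume $\sigma\not\equiv0$. Use \eqref{eq:rep} for a countable dense set of points $z$, and then continuity in $z$. We find that, for almost every $(a,b)$,
\[
\Ca(z)\,\sigma(az+b)=F_z(a,b)\quad\text{for all }z\notin\R .
\]
Fix such a pair with $0<a<A$. The right-hand side is the Cauchy transform of a signed measure, so $\sigma(az+b)$ is of bounded type in the upper half-plane. By (F1), its mean type is at most $\beta:=-h(\Ca)$. By (F2), $\sigma$ has exponential type at most $\beta/a$. Letting $a\to A$, we get $\sigma\in\E$ and $\tau(\sigma)A\le\beta$.

Finally, \eqref{eq:laplace} shows that $\Ca(z+i)$ belongs to $H^2$, with Fourier density $ie^{-\xi}\widehat\eta(\xi)$ on $(0,\infty)$. Its mean type is $-\beta$, so it belongs to $e^{i\beta z}H^2$ by (F1). Hence $\widehat\eta=0$ on $(0,\beta)$. By symmetry and continuity, $\beta\le\gamma(\eta)$.
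\end{proof}

The converse direction uses the classical multiplier construction of Paley and Wiener; see \cite[Chapter IV]{Koo}. We include the proof because we need all dilations at once.

\begin{lemma}\label{lem:mult}
Let $V:[0,\infty)\to[1,\infty)$ be continuous, non-decreasing and unbounded, with $\int_1^\infty t^{-2}\log V(t)\,dt<\infty$. Then there are a continuous non-decreasing function $V_1\ge V$ and an entire function $m$ of finite exponential type $\kappa$, real on $\R$, such that
\begin{itemize}
\item $V(\lambda t)=O(V_1(t))$ for every $\lambda>0$;
\item $m(0)=1$, $|m|\le1$ on $\R$, and $m(x)V_1(|x|)$ is bounded on $\R$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $M_n\ge\log V(n^2)$ so large that $\int_1^\infty t^{-2}(\log V(nt)-M_n)_+\,dt\le2^{-n}$, and put
\[
\log V_1(t):=\log V(t)+\sum_{n\ge1}(\log V(nt)-M_n)_+ .
\]
The sum is locally finite. The function $V_1$ has the first property, and $t^{-2}\log V_1(t)$ is integrable on $[1,\infty)$. For $k\ge1$ let $t_k:=\min\{t\ge1:V_1(t)\ge e^k\}$. For $t\ge1$, the number of $k$ with $t_k\le t$ is $N(t):=\lfloor\log V_1(t)\rfloor$. Hence $\sum1/t_k=\int_1^\infty t^{-2}N(t)\,dt<\infty$, and
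\[
m(z):=\prod_{k\ge1}\frac{\sin(ez/t_k)}{ez/t_k}
\]
is entire of exponential type at most $e\sum1/t_k$. For real $x$ every factor has modulus at most $1$, and at most $1/e$ if $t_k\le|x|$. Thus $|m(x)|\le e^{-N(|x|)}\le e/V_1(|x|)$ for $|x|\ge1$.
\end{proof}

For a signed measure $\nu$ on $\R^d$ and a unit vector $\theta$, let $\nu_\theta$ be the image of $\nu$ under $x\mapsto\theta\cdot x$. Then $\widehat{\nu_\theta}(t)=\widehat\nu(t\theta)$, and $|\nu_\theta|$ is dominated by the image of $|\nu|$.

\begin{lemma}\label{lem:ann}
Let $\tau(\sigma)>0$. Let $\nu$ be a signed measure on $\R^d$ such that $\int|\sigma(a\cdot x+b)|\,d|\nu|(x)$ is locally bounded on $\{|a|<A\}\times\R$. Then $\nu$ annihilates $\X_\sigma^A$ if and only if $\widehat\nu(\xi)=0$ for $|\xi|<\tau(\sigma)A$.
\end{lemma}

\begin{proof}
Suppose that $\nu$ annihilates $\X_\sigma^A$. For every $\theta$, either $\nu_\theta=0$ or Lemma \ref{lem:key} gives $\gamma(\nu_\theta)\ge\tau(\sigma)A$. So $\widehat\nu$ vanishes on the ball.

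Conversely, suppose that $\widehat\nu$ vanishes on the ball. If its radius $T:=\tau(\sigma)A$ is infinite, then $\nu=0$. Otherwise $\sigma\in\E$, and we apply Lemma \ref{lem:mult} to $V(t)=(1+t)^2(1+\sigma^*(t))$. Let $0\le r<A$ and $b\in\R$. For small $\varepsilon>0$, the entire function $\sigma(rt+b)m(\varepsilon t)$ has type at most $r\tau(\sigma)+\varepsilon\kappa<T$, and it is $O(t^{-2})$ on $\R$. By the Paley--Wiener theorem, it is the Fourier transform of a continuous function supported in $(-T,T)$. Fubini's theorem gives
\[
\int\sigma(rt+b)\,m(\varepsilon t)\,d\nu_\theta(t)=0 .
\]
Letting $\varepsilon\to0$, we get $\int\sigma(r\theta\cdot x+b)\,d\nu(x)=0$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1) A weighted space contains the bounded continuous functions. By the Riesz representation theorems, every continuous functional $L$ on it has the form $Lf=\int f\,d\nu$, where $\nu$ is a signed measure and $\int|f|\,d|\nu|\le\|L\|\,\|f\|_\Y$. By admissibility, Lemma \ref{lem:ann} applies to $\nu$. So the two spans in the theorem have the same annihilator, and by the Hahn--Banach theorem they have the same closure. If $\tau(\sigma)A=\infty$, the annihilator is zero.

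(2) Here $\sigma\in\E$. Apply Lemma \ref{lem:mult} to $V(t)=(1+t)^2(1+\sigma^*(t))^p$, fix $T>\tau(\sigma)A+2\kappa$, and define
\[
d\mu:=c\prod_{j=1}^dm(x_j)^2\,dx,\qquad d\nu:=\cos(Tx_1)\,d\mu,\qquad W(x):=\sum_{j=1}^dV_1(|x_j|),
\]
where $c$ makes $\mu$ a probability measure. Since $m(t)^2V_1(|t|)=O(t^{-2})$, we have $\int W\,d\mu<\infty$. If $|a|,|b|\le\lambda$, then
\[
|\sigma(a\cdot x+b)|\le\max\Bigl(\sigma^*(2\lambda),\ \max_j\sigma^*(2d\lambda|x_j|)\Bigr).
\]
The $p$-th power of the right-hand side is $o(W(x))$ at infinity. Hence $\sigma$ is admissible for $L^p(\mu)$ and for $C_W$. The measure $\nu$ defines a non-zero continuous functional on each of these spaces.

Let $|a|<A$. As a function of $x_1$, the product $\sigma(a\cdot x+b)m(x_1)^2$ is bounded, integrable, and entire of exponential type less than $T$. So its integral against $\cos(Tx_1)$ is zero. By Fubini's theorem, $\nu$ annihilates $\X_\sigma^A$.
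\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:space}]
Suppose that the polynomials are dense, and let $\sigma$ be admissible and non-polynomial. By Theorem \ref{thm:main}, we may assume $\tau(\sigma)=0$. Let $\nu$ represent a functional that annihilates $\X_\sigma$, and put $\eta=\nu_\theta$. All absolute moments of $\eta$ are finite. Suppose that some moment $\int x^n\,d\eta$ is non-zero, and take the smallest such $n$. Then
\[
z^{n+1}\Ca(z)=\int\frac{z\,x^n}{x-z}\,d\eta(x)\longrightarrow-\int x^n\,d\eta\ne0\qquad(z=iy,\ |y|\to\infty).
\]
By \eqref{eq:bound}, $\sigma(iy)=O(|y|^n)$. So $\sigma$ is a polynomial by (F3), a contradiction. Thus $\nu$ annihilates all the functions $(\theta\cdot x)^n$. These span the polynomials, so the functional is zero and $\X_\sigma$ is dense.

For the converse, put $N_n:=\|(1+|x|)^n\|_\Y$ and
\[
\sigma(t):=\sum_{n\ge0}\frac{t^n}{n!\,(1+N_n)} .
\]
This is not a polynomial. If $|a|,|b|\le\lambda$, the series for $\sigma(a\cdot x+b)$ converges absolutely in $\Y$, and its sum has norm at most $e^\lambda$. So $\sigma$ is admissible, and $\X_\sigma$ lies in the closure of the polynomials. If $\X_\sigma$ is dense, then so are the polynomials.
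\end{proof}

\begin{remark}\label{rem:example}
Let $d=1$, $\sigma(t)=\cosh\sqrt t$ and $d\mu=e^{-|x|^{2/3}}dx$. It is classical that $\cos(\sqrt3\,|x|^{2/3})$ is orthogonal to all polynomials in $L^2(\mu)$. Indeed, the odd moments vanish by symmetry, and
\[
\int_0^\infty x^ne^{-(1+i\sqrt3)x^{2/3}}dx=\tfrac32\,\Gamma\bigl(\tfrac32(n+1)\bigr)\,2^{-3(n+1)/2}e^{-i\pi(n+1)/2}
\]
is purely imaginary for even $n$. The series for $\sigma(ax+b)$ is dominated by $e^{\sqrt{|ax+b|}}$. Hence $\sigma$ is admissible, and $\cos(\sqrt3\,|x|^{2/3})$ is orthogonal to every network.
\end{remark}

\begin{remark}
Derivatives can be included. Let $\sigma\in C^k(\R)$ and $\tau(\sigma)A=\infty$. Assume that the derivatives of order at most $k$ of the neurons with $|a|<A$ lie in $\Y$, with locally bounded norms. Then every function in $C_{\rm c}^\infty(\R^d)$ is a limit of elements of $\X_\sigma^A$ with respect to $\sum_{|\alpha|\le k}\|\partial^\alpha f\|_\Y$.

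To see this, let $Lf=\sum_\alpha\int\partial^\alpha f\,d\nu_\alpha$, with $\nu_\alpha\in\Y^*$, annihilate $\X_\sigma^A$, and let $\rho\in C_{\rm c}^\infty(\R^d)$. The functional $f\mapsto L(f*\rho)=\sum_\alpha\int(f*\partial^\alpha\rho)\,d\nu_\alpha$ is given by a signed measure. Since translates of neurons are neurons, Fubini's theorem shows that this measure satisfies the hypothesis of Lemma \ref{lem:ann} and annihilates $\X_\sigma^A$. It is therefore zero. As $\rho$ is arbitrary, $L$ vanishes on $C_{\rm c}^\infty(\R^d)$.
\end{remark}

\section{Proof of the distance formula}\label{sec:critical}

A functional on $\Y_w$ may have a part at infinity, so the function $G$ no longer vanishes. We show that $G$ is small near $a=0$, and that this forces enough regularity on $\sigma$ to return to Lemma \ref{lem:key}. The letter $C$ denotes constants that may change from line to line.

\begin{proof}[Proof of Theorem \ref{thm:critical}(1)]
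By iterating \eqref{eq:PI}, we see that $w(t)\to\infty$ and that, for some $0<\varepsilon\le1$,
\begin{equation}\label{eq:eps}
\limsup_{t\to\infty}\frac{w(rt)}{w(t)}\le Cr^\varepsilon\qquad(0<r\le1).
\end{equation}
Since $\sigma(\lambda x_1)\in\Y_w$ and $w$ is non-decreasing, we also have
\begin{equation}\label{eq:env}
\sigma^*(\lambda t)\le C_\lambda w(t)\qquad(\lambda>0,\ t\ge0).
\end{equation}
We shall combine this with the inequality $\sigma^*(s+t)\le\sigma^*(2s)+\sigma^*(2t)$.

Let $\Y_w^0:=\{f\in\Y_w:[f]_w=0\}$. Using cut-off functions, we see that the distance from $f$ to $\Y_w^0$ is $[f]_w$. Hence \eqref{eq:dist} follows once we show that $\Y_w^0$ lies in the closure of $\X_\sigma$.

Let $L$ be a continuous functional on $\Y_w$ that annihilates $\X_\sigma$. On $\Y_w^0$ it is given by a signed measure $\nu$ with $\int w(|x|)\,d|\nu|\le\|L\|$. We must show that $\nu=0$. The difference of $L$ and $\nu$ vanishes on $\Y_w^0$, so
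\begin{equation}\label{eq:corona}
\Bigl|Lf-\int f\,d\nu\Bigr|\le2\|L\|\,[f]_w\qquad(f\in\Y_w).
\end{equation}
Suppose that $\nu\ne0$, and choose $\theta$ with $\eta:=\nu_\theta\ne0$. We use Definition \ref{def:FG} with $A=\infty$. By \eqref{eq:env}, condition \eqref{eq:Phi} holds, and $G$ and $F_z$ are continuous by dominated convergence.

If $a\ne0$, then $|\sigma(a\theta\cdot x+b)|\le\sigma^*(2|a||x|)$ for large $|x|$. If $a=0$, the neuron is constant and lies in $\Y_w^0$. Thus \eqref{eq:eps}, \eqref{eq:env} and \eqref{eq:corona} give
\begin{equation}\label{eq:G}
\sup_b|G(a,b)|<\infty\quad(a\in\R),\qquad \sup_b|G(a,b)|\le C|a|^\varepsilon\quad(|a|\le1).
\end{equation}

\emph{Step 1: a neuron depends continuously on its bias in the norm of $\Y_w$.}
Fix $z$ with $\im z\ge1$ and $\Ca(z)\ne0$. For $\zeta=az+b$ put
\[
F(\zeta):=\frac{F_z(a,b)}{\Ca(z)},\qquad H(\zeta):=\frac{G(a,b)}{(\bar z-z)\Ca(z)} .
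\]
Then $F=\sigma$ on $\R$. By Lemma \ref{lem:CR}, $\bar\partial F=\partial_1H$, where $\partial_1$ is the derivative with respect to $\re\zeta$. For $|\im\zeta|\le1$ we have
\begin{equation}\label{eq:FH}
|H(\zeta)|\le C|\im\zeta|^\varepsilon,\qquad |F(\zeta)|\le C\bigl(1+\sigma^*(2|\re\zeta|+C)\bigr).
\end{equation}

Let $\varphi$ be a smooth radial function with integral $1$, supported in $1/2<|\zeta|<1$. For a function $g$ on $\mathbb C$, write $g_r(\zeta):=r^{-2}g(\zeta/r)$. The function
\[
\psi(\zeta):=\frac1{\pi\zeta}\int_{|\omega|<|\zeta|}(\varphi_{1/2}-\varphi)(\omega)\,d^2\omega
\]
is smooth and supported in the unit disc, and $\bar\partial\psi=\varphi_{1/2}-\varphi$. Therefore
\[
F*(\varphi_{r/2}-\varphi_r)=r\,(\bar\partial F)*\psi_r=H*(\partial_1\psi)_r .
\]
By \eqref{eq:FH}, this is bounded by $Cr^\varepsilon$ on the real axis for $0<r\le1$. Summing over $r,r/2,r/4,\dots$, we get
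\[
|\sigma(t)-F*\varphi_r(t)|\le Cr^\varepsilon\qquad(t\in\R).
\]
Also, $|\partial_1(F*\varphi_r)(t)|\le Cr^{-1}(1+\sigma^*(2|t|+C))$ by \eqref{eq:FH}. Taking $r=|\delta|^{1/2}$, we obtain
\[
|\sigma(t+\delta)-\sigma(t)|\le C|\delta|^{\varepsilon/2}\bigl(1+\sigma^*(2|t|+C)\bigr)\qquad(t\in\R,\ |\delta|\le1).
\]
By \eqref{eq:env}, the map $b\mapsto\sigma(a\cdot x+b)$ is therefore continuous from $\R$ to $\Y_w$, for each $a\in\R^d$.

\emph{Step 2: $G(r,b)$ does not depend on $b$.}
Fix $r\in\R$ and regard $s(t):=G(r,t)$ as a new activation. It is continuous, and it is bounded by \eqref{eq:G}. For $a\in\R^d$ and $b\in\R$,
\[
s(a\cdot x+b)=\int\sigma(a\cdot x+b+ry)\,d\eta(y).
\]
By Step 1, the integrand is a continuous $\Y_w$-valued function of $y$. Its norm is at most $C_{a,b}+\sigma^*(2|ry|)$, which is $|\eta|$-integrable by \eqref{eq:env}. So the integral is a Bochner integral in $\Y_w$, and $L$ annihilates $s(a\cdot x+b)$. This function is bounded and hence lies in $\Y_w^0$. Thus $\nu$ annihilates $\X_s$. Lemma \ref{lem:key}, applied to $s$ and $\eta$ with $A=\infty$, gives $\tau(s)=0$. By (F3), the bounded function $s$ is constant.

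Now Lemma \ref{lem:key} applies to $\sigma$ itself and gives $\tau(\sigma)=0$, contrary to the assumption. Hence $\nu=0$, and the Hahn--Banach theorem completes the proof.
\end{proof}

\begin{remark}\label{rem:relu}
Let $w(t)=1+t$, and let $\sigma$ be continuous with $\sigma(t)={\rm ReLU}(t)+o(|t|)$ as $|t|\to\infty$. Then $\tau(\sigma)>0$ by (F3). Suppose that $f$ is continuous and that $f(r\theta)/r\to f_\infty(\theta)$ as $r\to\infty$, uniformly on the unit sphere. For a neuron this limit is $(|a\cdot\theta|+a\cdot\theta)/2$. The functions $|a\cdot\theta|$ span a dense subspace of the even continuous functions on the sphere \cite[Section 3.5]{Sch}. So \eqref{eq:dist} becomes
\[
\inf_{g\in\X_\sigma}\|f-g\|_w=\min_{v\in\R^d}\max_{|\theta|=1}\Bigl|\frac{f_\infty(\theta)-f_\infty(-\theta)}2-v\cdot\theta\Bigr| .
\]
For $d=1$ the right-hand side is always zero, and we recover the theorem of \cite{HIIS}.
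\end{remark}

\section{Proofs of the negative results}

Both constructions produce neurons that can take all combinations of signs simultaneously.

\begin{definition}
Put $q(t):=\exp(t^3)$. Let $\mathcal K_n$ be the compact set of all tuples $(\ell_1,\dots,\ell_m)$, $1\le m\le n$, of affine functions $\ell_j(x)=a_jx+b_j$ such that
\[
\frac1n\le|a_j|\le n,\qquad|b_j|\le n,\qquad|a_i-a_j|+|b_i-b_j|\ge\frac1n\quad(i\ne j).
\]
\end{definition}

Every network on $\R$ can be written as
\begin{equation}\label{eq:net}
g=c_0+\sum_{j=1}^mc_j\,\sigma\circ\ell_j
\end{equation}
with distinct non-constant affine functions $\ell_j$. Such a tuple belongs to $\mathcal K_n$ for all large $n$.

\begin{lemma}\label{lem:osc}
Fix integers $n,N\ge1$ and a compact interval $J$ of positive length.
\begin{enumerate}
\item Let $\lambda\to\infty$ along a sequence, and let $(\ell_1,\dots,\ell_m)$ converge in $\mathcal K_n$ along the same sequence. If $x$ is uniformly distributed on $J$, then the law of $(\lambda^kq(\ell_j(x)))_{1\le j\le m,\,1\le k\le N}$ modulo $2\pi$ converges weakly to the Haar measure of the torus.
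\item For each $\delta>0$ there is $p>0$ with the following property. For all large $\lambda$, all tuples in $\mathcal K_n$ and all signs $e_{jk}=\pm1$, the set
\[
\{x\in J:e_{jk}\cos(\lambda^kq(\ell_j(x)))>1-\delta\text{ for }1\le j\le m,\ 1\le k\le N\}
\]
has Lebesgue measure at least $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We use Weyl's criterion. Let $(n_{jk})$ be a non-zero integer array, and let $k_0$ be the largest $k$ for which some $n_{jk}\ne0$. Write
\[
\sum_{j,k}n_{jk}\lambda^k\,q\circ\ell_j=\lambda^{k_0}\Psi_\lambda .
\]
Then $\Psi_\lambda$ converges in $C^2(J)$ to $\Psi:=\sum_jn_{jk_0}\,q\circ\ell_j^\infty$, where $(\ell_j^\infty)$ is the limiting tuple. The polynomials $0,(\ell_1^\infty)^3,\dots,(\ell_m^\infty)^3$ have non-constant pairwise differences. Their exponentials thus have different orders of growth at $+\infty$, and are linearly independent. So the analytic function $\Psi$ is not constant, and $\Psi'$ has finitely many zeros in $J$. After removing arbitrarily short intervals around these zeros, an integration by parts shows that $\int_J\exp(i\lambda^{k_0}\Psi_\lambda)\,dx\to0$.

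(2) Otherwise there are $\lambda\to\infty$, tuples and signs for which the measures tend to zero. Passing to a subsequence, we may assume that the tuples converge and that the signs are fixed. This contradicts (1), because the inequalities define a non-empty open subset of the torus.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}(2)]
By restricting functions to a coordinate axis, it suffices to find $f$ when $d=1$, provided that $\X_\sigma\subset\Y_w$ in every dimension.

If $w$ is bounded, take $\sigma=\cos$. Every network $g$ is almost periodic, so $\sup|g|=\limsup_{|x|\to\infty}|g(x)|$. For $f\in C_{\rm c}(\R)$ this gives $\sup|f|\le2\sup|f-g|$, so no non-zero $f$ can be approximated.

Let $w$ be unbounded. Since \eqref{eq:PI} fails, we can choose $t_n\ge4n^2$ such that $w(t_n+1)\le2w(t_n/(2n^2))$ and such that the sets
\[
S_n:=\{t\in\R:t_n/(2n)\le|t|\le3nt_n\}
\]
are disjoint. Put $J_n:=[t_n,t_n+1]$ and $N_n:=\lceil w(t_n+1)\rceil$. Choose a smooth function $0\le\chi_n\le1$, supported in $S_n$ and equal to $1$ for $3t_n/(4n)\le|t|\le2nt_n$. Then $\chi_n\circ\ell_j=1$ on $J_n$ for all tuples in $\mathcal K_n$. With numbers $\lambda_n>1$ to be chosen, define
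\[
u_{nk}(t):=\chi_n(t)\cos(\lambda_n^kq(t)),\qquad\sigma:=\sum_{n\ge1}\sum_{k=1}^{N_n}u_{nk}.
\]
The sum is locally finite. On $S_n$ we have $|\sigma(t)|\le N_n\le4w(|t|/n)$, so $\X_\sigma\subset\Y_w$ in every dimension. The function $\sigma$ vanishes near $0$ but not identically, so $\tau(\sigma)=\infty$.

For a bounded interval $I$, let $D_Iu$ be the absolute difference of the means of $u$ over the two halves of $I$. We have $|u_{nk}|\le1$ and $|u_{nk}'|\le C_n\lambda_n^k$. Since $q'\ne0$ on $S_n$, an integration by parts bounds the integral of $u_{nk}$ over any interval by $C_n\lambda_n^{-k}$. Here $C_n$ does not depend on $\lambda_n$. After enlarging $C_n$, we obtain
\[
D_Iu_{nk}\le\min\Bigl(2,\ C_n\lambda_n^k|I|,\ \frac{C_n}{\lambda_n^k|I|}\Bigr).
\]
In particular, $D_Iu_{nk}\le C_n\lambda_n^{-1/2}$ unless $1/|I|$ lies in the interval $(\lambda_n^{k-1/2},\lambda_n^{k+1/2}]$.

We choose $\lambda_n$ inductively, so large that three conditions hold. First, these intervals are disjoint for all pairs $(n,k)$ with $k\le N_n$. Second, $N_nC_n\lambda_n^{-1/2}\le2^{-n}$. Third, Lemma \ref{lem:osc}(2) applies to $\lambda_n$ with $n$, $N_n$, $J_n$ and $\delta=1/2$. The first two conditions give $D_I\sigma\le3$ for every $I$.

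Let $g$ be as in \eqref{eq:net}. By the third condition, for every large $n$ there is $x\in J_n$ such that
\[
c_j\sigma(\ell_j(x))\ge\tfrac12|c_j|N_n\ge\tfrac12|c_j|w(x)\qquad(1\le j\le m).
\]
Since $w$ is unbounded, it follows that $\sum_{j\ge1}|c_j|\le2[g]_w$. Therefore $D_{[0,1]}g\le6[g]_w$. For $f\in C_{\rm c}(\R)$ we have $[g]_w\le\|f-g\|_w$, and hence
\[
D_{[0,1]}f\le(6+2w(1))\,\|f-g\|_w .
\]
So no $f\in C_{\rm c}(\R)$ with $D_{[0,1]}f>0$ lies in the closure of $\X_\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hornik}]
Let $J_1,J_2,\dots$ list the non-degenerate compact intervals with rational endpoints, each one infinitely often. Choose $R_n$ such that $\ell_j(J_n)\subset[-R_n,R_n]$ for all tuples in $\mathcal K_n$. We construct $\delta_n\in(0,1)$, $p_n>0$ and $\lambda_n$ inductively. We require that the conclusion of Lemma \ref{lem:osc}(2) hold with $n$, $N=2$, $J_n$, $\delta_n$, $p_n$ and $\lambda_n$, and that the set
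\[
B_n:=\{t\in[-R_n,R_n]:\cos(\lambda_nq(t))>1-\delta_n\}
\]
satisfy $|B_n|\le2^{-n}p_i/i^2$ for all $i<n$. This is possible. Indeed, by Lemma \ref{lem:osc}(1), $|B_n|$ tends to $(2R_n/\pi)\arccos(1-\delta_n)$ as $\lambda_n\to\infty$. So we first take $\delta_n$ small, then take $p_n$ from the lemma, and finally take $\lambda_n$ large.

If there is a largest $n$ with $t\in B_n$, let $\sigma(t)$ be the sign of $\cos(\lambda_n^2q(t))$, where the sign of $0$ is $1$. Otherwise let $\sigma(t):=1$. This defines a Borel function.

Take a tuple in $\mathcal K_n$ and signs $e_1,\dots,e_m$. On a subset of $J_n$ of measure at least $p_n$ we have
\[
\ell_j(x)\in B_n,\qquad e_j\cos(\lambda_n^2q(\ell_j(x)))>0\qquad(1\le j\le m).
\]
The set of $x$ for which some $\ell_j(x)$ lies in some $B_i$ with $i>n$ has measure at most $n^2\sum_{i>n}|B_i|\le p_n/2$. At the remaining points of our subset, $\sigma(\ell_j(x))=e_j$ for all $j$.

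Consequently, for any distinct non-constant affine functions $\ell_1,\dots,\ell_m$, the vector $(\sigma\circ\ell_j)_j$ takes every value in $\{-1,1\}^m$ on a set of positive measure in every interval. In particular, $\sigma$ is not almost everywhere constant. Let $f\in C[0,1]$ and let $g$ be as in \eqref{eq:net}. Applying this property near a point where $|f-c_0|$ is maximal, we get
\[
\|f-g\|_{L^\infty(0,1)}=\|f-c_0\|_{L^\infty(0,1)}+\sum_{j=1}^m|c_j| .
\]
Since the constants belong to $\X_\sigma$, the theorem follows.
\end{proof}

\end{document}
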